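# The Number of Stored Controls Needed for Uniformly Tight Bounds on a Singularly Perturbed Linear-Quadratic Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howe and Parpas used duality to obtain upper and lower bounds on the value of a singularly perturbed linear-quadratic problem from the $N$th order expansion of the optimal control. Their bounds are valid for every $\epsilon$, but are shown to be tight only as $\epsilon\to0$. We ask how many fixed functions must be added to the expansion, with $\epsilon$-dependent weights, to bring the gap below $\delta$ for all $\epsilon\in(0,\epsilon^*]$ at once. We fix the initial state, make the usual stability and positivity assumptions, and take smooth data that are holomorphic in $\epsilon$ in a sector. We prove that the least number is $(\kappa_N+o(1))\log^2(1/\delta)$ and give a formula for $\kappa_N$ in terms of the boundary layer exponents. If a least damped optimal fast mode at the endpoints, with damping ratio $\sin\theta$, appears in the first omitted term, then $\kappa_N=1/(4\pi(2N+3)\theta)$. No rate can be given for the $o(1)$ term within this class of problems.

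## I. Introduction

Singularly perturbed optimal control (SPOC) problems couple slow and fast dynamics through a small parameter $\epsilon$. In the unconstrained linear-quadratic case, O'Malley and Kung [1], [2] constructed controls $u^N_\epsilon$ within $O(\epsilon^{N+1})$ of the optimal one. Howe and Parpas [3] inserted these controls into the problem and its dual, and obtained bounds
$$\chi_l^N(\epsilon)\le V(\epsilon)\le\chi_u^N(\epsilon),\qquad \chi_u^N-\chi_l^N=O(\epsilon^{N+1}),$$
on the optimal value $V$. The inequalities hold for every $\epsilon$, whereas the estimate of the gap is asymptotic. At a fixed $\epsilon$, increasing $N$ need not close the gap.

In this paper, we determine the price of making the bounds tight for every $\epsilon$. We store $\nu$ functions of time, independent of $\epsilon$, and correct $u^N_\epsilon$ by a linear combination of them. We find the exact leading term of the least $\nu$ that guarantees a gap of at most $\delta$.

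Suppose, for instance, that a least damped optimal fast mode at the endpoints, with damping ratio $\sin\theta$, is present at each order of the expansion. Without any expansion, the best uniform gap is
$$\exp\big(-(2+o(1))\sqrt{\pi\theta\nu}\,\big).$$
The expansions of order $0,1,2,\dots$ divide the required $\nu$ by $3,5,7,\dots$. In general, different modes enter at different orders, and the constant is given by the area of a union of triangles.

The question is one of Kolmogorov widths. Maday, Patera and Turinici [4] proved exponential convergence for logarithmically spaced snapshots of coercive problems, at a rate that degenerates as the parameter range grows. Certified reduced basis bounds for control problems are given in [5]. The widths studied in [6] concern a fixed $\epsilon$ and varying data. For reaction-diffusion problems with analytic data, geometric meshes give robust exponential upper bounds [7], and meshes that depend on $\epsilon$ are more economical still [8].

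Sharp constants are known in related model problems. For the single layer $e^{-t/\epsilon}$, approximation by snapshots leads to the weighted Blaschke products that govern rational approximation of $\sqrt x$. That theory is due to Newman, Vyacheslavov and Stahl, among others, and the tapered distribution of nodes used below comes from it; see [9]. Recent related work treats exponential sums for $t^{-\beta}$ [10] and widths of classes of functions holomorphic on strips [11]. Counting exponentially small singular values by a phase-space area goes back to Widom [12]. Laptev, Schimmer and Takhtajan [13] used Gaussian coherent states to prove $\log^2$ laws for functional-difference operators, and our lower estimate borrows this viewpoint.

An upper estimate of order $\log^2(1/\delta)$ is to be expected from these works. To our knowledge, the exact constant and the matching lower estimate are new. They hold for each individual problem, with no genericity assumption and no analyticity in time.

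Section II formulates the problem and Section III states the results. The stored controls are constructed in Section IV. Section V contains the proofs, apart from one lemma that is proved in Section VI. Section VII gives three examples.

## II. Formulation of the primal and dual bounds

Let $z=(z_1,z_2)\in\mathbb R^m\times\mathbb R^n$ and $I^\epsilon=\operatorname{diag}(I_m,\epsilon I_n)$. For $\epsilon\in(0,\epsilon^*]$, the primal problem over $v\in L^2(0,1;\mathbb R^k)$ is
$$\begin{cases}\text{minimise}& J_{\mathbf P}=\frac12\int_0^1 (z^TQz+v^TRv)\,dt+\frac12z(1)^T\Pi z(1),\\ \text{subject to}& I^\epsilon\dot z=Az+bv,\quad z(0)=z_0(\epsilon).\end{cases}\tag{P}$$
Its value is $V(\epsilon)$ and its optimal control is $u_\epsilon$. Matrices are partitioned in accordance with $z$, and a superscript $0$ on a matrix denotes its value at $\epsilon=0$. We assume the following throughout.

- **(a)** The terminal weight has the form $\Pi=\begin{bmatrix}\Pi_{11}&\epsilon\Pi_{12}\\ \epsilon\Pi_{12}^T&\epsilon\Pi_{22}\end{bmatrix}$. The data $A,b,Q,R,\Pi_{ij},z_0$ are $C^\infty$ for $t\in[0,1]$ and $\epsilon\in[0,\epsilon^*]$.
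- **(b)** $Q$ and $R$ are symmetric positive definite, and so is $\Pi$ for $\epsilon>0$.
- **(c)** The symmetric part of $A_{22}^0(t)$ is negative definite on $[0,1]$.
- **(d)** There is a nonsingular $T(t)$ such that
$$G(t):=\begin{bmatrix}A_{22}^0&-b_2^0(R^0)^{-1}(b_2^0)^T\\-Q_{22}^0&-(A_{22}^0)^T\end{bmatrix}=T\begin{bmatrix}-\Lambda&0\\0&\Lambda\end{bmatrix}T^{-1}.$$
The eigenvalues of $\Lambda(t)$ have positive real parts, and $T_{11}(0)$ and $T_{22}(1)-\Pi_{22}^0T_{12}(1)$ are nonsingular.
- **(e)** As functions of $\epsilon$ with values in $C[0,1]$, the data extend holomorphically and boundedly to a sector $0<|\epsilon|<\epsilon^{**}$, $|\arg\epsilon|<\alpha$, where $\epsilon^{**}>\epsilon^*$ and $\alpha>0$.

Assumptions (a)–(d) describe the setting of [3]. Assumption (e) is additional. It holds, for example, for data that are constant or polynomial in $\epsilon$.

The dual problem of [3] is
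$$\begin{cases}\text{maximise}& J_{\mathbf D}=-\frac12\int_0^1(\rho^TQ^{-1}\rho+\gamma^TbR^{-1}b^T\gamma)\,dt-\gamma(0)^TI^\epsilon z_0-\frac12\gamma(1)^TI^\epsilon\Pi^{-1}I^\epsilon\gamma(1),\\ \text{subject to}& I^\epsilon\dot\gamma=-A^T\gamma+\rho.\end{cases}\tag{D}$$
Given any control $v$ with state $z$, we follow [3] and take
$$\rho=Qz,\qquad I^\epsilon\gamma(1)=-\Pi z(1).\tag{1}$$
The resulting values $\chi_u$ of $J_{\mathbf P}$ and $\chi_l$ of $J_{\mathbf D}$ enclose $V(\epsilon)$. We write
$$\Delta(v,\epsilon)=\chi_u-\chi_l.$$
The norm $\|\cdot\|$ is that of $L^2$. The letters $c,C$ denote positive constants independent of $\epsilon$ and of the accuracy.

## III. Main results

By an *exponential polynomial* we mean a real function $g(\tau)=\sum_\lambda P_\lambda(\tau)e^{-\lambda\tau}$ with finitely many exponents $\lambda$, all satisfying $\operatorname{Re}\lambda>0$, and nonzero scalar or vector polynomials $P_\lambda$. Its *angle* is
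$$\min_\lambda\left(\tfrac\pi2-|\arg\lambda|\right).$$
The sine of the angle is the least damping ratio $\operatorname{Re}\lambda/|\lambda|$. The zero function has angle $\infty$.

The first theorem is due to O'Malley and Kung [1], [2]; see also [3, Sections III and IV].

**Theorem III.1.** *There are smooth functions $u_o^p$ and exponential polynomials $u_i^p,u_f^p$ such that, for every $N\ge0$, the control*
$$u^N_\epsilon(t)=\sum_{p=0}^N\epsilon^p\Big[u_o^p(t)+u_i^p\Big(\frac t\epsilon\Big)+u_f^p\Big(\frac{1-t}\epsilon\Big)\Big]\tag{2}$$
*satisfies $u_\epsilon=u_\epsilon^N+O(\epsilon^{N+1})$ uniformly on $[0,1]$ as $\epsilon\to0$. The exponents of $u_i^p$ and $u_f^p$ are eigenvalues of $\Lambda(0)$ and $\Lambda(1)$ respectively.*

The second theorem is an estimate of the classical Prager–Synge type [14]. We need its uniformity in $\epsilon$.

**Theorem III.2.** *For all $v\in L^2$ and $\epsilon\in(0,\epsilon^*]$,*
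$$c\|v-u_\epsilon\|^2\le\Delta(v,\epsilon)\le C\|v-u_\epsilon\|^2.$$

Set $u_\epsilon^{-1}=0$ and fix $N\ge-1$. A subspace $X\subset L^2(0,1;\mathbb R^k)$ is *$\delta$-admissible* if, for every $\epsilon\in(0,\epsilon^*]$, some $v\in u^N_\epsilon+X$ has $\Delta(v,\epsilon)\le\delta$. Let $\nu_N(\delta)$ be the least dimension of such a subspace.

Let $\theta_p$ be the smaller of the angles of $u_i^p$ and $u_f^p$. With $1/\infty=0$, define
$$\beta_N(x)=\sup_{p>N}\frac{\big(1-(2p+1)x\big)_+}{\theta_p},\qquad \kappa_N=\frac1{2\pi}\int_0^1\beta_N(x)\,dx.\tag{3}$$
Finally, let $\theta$ be the minimum of $\frac\pi2-|\arg\lambda|$ over all eigenvalues of $\Lambda(0)$ and $\Lambda(1)$. Thus $\theta_p\ge\theta>0$.

**Theorem III.3.** *Under assumptions (a)–(e), the following hold for every $N\ge-1$.*

*(a) For every $\eta>0$ and all sufficiently small $\delta$, there is a $\delta$-admissible space spanned by at most $(\kappa_N+\eta)\log^2(1/\delta)$ functions. At most $\eta\log^2(1/\delta)$ of them have the form $u_{\epsilon_j}-u^N_{\epsilon_j}$, with $\epsilon_j\ge\delta^\eta$. The others have the form $u^M_{\epsilon_j}-u^N_{\epsilon_j}$, with $M$ independent of $\delta$.*

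*(b) No choice of functions does better to leading order:*
$$\lim_{\delta\to0}\frac{\nu_N(\delta)}{\log^2(1/\delta)}=\kappa_N.\tag{4}$$

*(c) We have*
$$\kappa_N\le\frac1{4\pi(2N+3)\theta},$$
*with equality if and only if $\theta_{N+1}=\theta$.*

When $\kappa_N>0$, (4) says that the best uniform gap with $\nu$ stored functions is $\exp(-(1+o(1))\sqrt{\nu/\kappa_N})$. By part (a), an arbitrarily small proportion of those functions require the solution of $\mathbf P$ itself, and only at the least stiff values of $\epsilon$.

The last theorem shows that (4) admits no general remainder estimate. It also shows that the expansion cannot replace the stored functions, even if all its terms are available with arbitrary weights.

**Theorem III.4.** *Let $W(L)=o(L^2)$ be a positive function. There is a problem satisfying (a)–(e), with $m=n=k=1$ and with all layer terms equal to zero, for which the following holds along a sequence $\delta\to0$. Let $Y$ be the closed span of all the $u_o^p$, and let $X$ be a subspace. If for every $\epsilon\in(0,\epsilon^*]$ some $v\in X+Y$ has $\Delta(v,\epsilon)\le\delta$, then $\dim X>W(\log(1/\delta))$.*

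## IV. Construction of the stored controls

### A. The layer terms

We first recall why the layer terms have the form stated in Theorem III.1. At the optimum, $u_\epsilon=R^{-1}b^T\gamma$, and the variables $y_j=(z_j,-\gamma_j)$ satisfy
$$\dot y_1=G_{11}y_1+G_{12}y_2,\qquad \epsilon\dot y_2=G_{21}y_1+G_{22}y_2,$$
where the $G_{ij}(t,\epsilon)$ are smooth and $G_{22}(t,0)=G(t)$. The initial layer is $(\epsilon Y_1,Y_2)$, where $Y_j=\sum_p\epsilon^pY_j^p(\tau)$ is a decaying formal solution of
$$\frac{dY_j}{d\tau}=\epsilon G_{j1}(\epsilon\tau,\epsilon)Y_1+G_{j2}(\epsilon\tau,\epsilon)Y_2,\qquad j=1,2.\tag{5}$$
Hence $dY_2^p/d\tau-G(0)Y_2^p$ is a combination of earlier terms with polynomial coefficients, and $Y_1^p$ is found by integrating from infinity. By induction, all these terms are exponential polynomials with exponents in the spectrum of $\Lambda(0)$. The final layer is treated in the same way.

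Put $\epsilon=e^{-s}$ and $s_*=\log(1/\epsilon^*)$. For $M>N$, define
$$F(s)=u_\epsilon-u^N_\epsilon,\qquad F_M(s)=u^M_\epsilon-u^N_\epsilon=\sum_{p=N+1}^M\big(e^{-ps}u_o^p+B_p(s)\big),$$
where $B_p(s)(t)=e^{-ps}[u_i^p(te^s)+u_f^p((1-t)e^s)]$. For large $s$, Theorem III.1 gives
$$\|F(s)-F_M(s)\|\le Ce^{-(M+1)s}.\tag{6}$$

Each $B_p$ is an entire $L^2$-valued function. If $|\operatorname{Im}w|\le\vartheta<\theta_p$, then $\operatorname{Re}(\lambda e^w)\ge ce^{\operatorname{Re}w}$ for each of its exponents. Integration in $t$ gives
$$\|B_p(w)\|\le Ce^{-(p+1/2)\operatorname{Re}w},\qquad|\operatorname{Im}w|\le\vartheta.\tag{7}$$
For the exact control we use the following weaker statement, which is proved together with Theorem III.2.

**Lemma IV.1.** *There is $r>0$ such that, for every real $s\ge s_*$, the function $F$ extends holomorphically to the disc $|w-s|\le r$, with a bound independent of $s$.*

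### B. Sampling

We use sinc interpolation with a Gaussian multiplier; see [15]. For $0<h\le1$, $L\ge1$ and real $s$, let
$$S_h\phi(s)=\sum_{j\in\mathbb Z,\ |s-jh|\le\sqrt L}\phi(jh)\,\frac{\sin(\pi(s-jh)/h)}{\pi(s-jh)/h}\,e^{-(s-jh)^2}.$$

**Lemma IV.2.** *Let $\phi$ be an entire $L^2$-valued function with $\|\phi(w)\|\le C_1e^{-a\operatorname{Re}w}$ for $|\operatorname{Im}w|\le\vartheta$, where $a\ge0$ and $\vartheta>0$. Then*
$$\|\phi(s)-S_h\phi(s)\|\le Ce^{-as}\big(e^{-\pi\vartheta/h}+h^{-1}e^{-L/2}\big),$$
*where $C$ depends only on $C_1$, $a$ and $\vartheta$.*

*Proof.* We may assume $s\notin h\mathbb Z$. Apply the residue theorem in the strip to
$$\frac{\phi(w)e^{-(w-s)^2}\sin(\pi s/h)}{(w-s)\sin(\pi w/h)}.$$
The sum of the residues is $\phi(s)$ minus the untruncated series. On the boundary lines, $|\sin(\pi w/h)|\ge\sinh(\pi\vartheta/h)$, which gives the first term. With $\sigma_j=jh-s$, the omitted part of the series has norm at most
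$$C_1e^{-as}e^{-L/2}\sum_je^{-\sigma_j^2/2+a|\sigma_j|}\le Ch^{-1}e^{-as}e^{-L/2}.\qquad\blacksquare$$

Fix $\eta$ such that $1/\eta\ge3$ is an integer, put $M=N+1+1/\eta$, and let $L$ be large. We define an approximation $\tilde F$ of $F$ on three ranges.

1. Divide $[s_*,\eta L]$ into as few intervals of length at most $r/4$ as possible. On each, $\tilde F$ is the polynomial interpolating $F$ at $\lceil L\rceil$ distinct points of the interval.
2. For $x\in\{\eta,2\eta,\dots,1-\eta\}$ and $xL<s\le(x+\eta)L$, set
$$\tilde F(s)=S_hF_M(s),\qquad h=\frac{2\pi}{L(\beta_N(x)+\eta)}.\tag{8}$$
3. For $s>L$, set $\tilde F(s)=F_M(L)$.

The stored functions are the samples of $F$ and $F_M$ that occur here. The trial control is $u^N_\epsilon+\tilde F(\log(1/\epsilon))$. Its weights are explicit, so no optimisation is needed once the samples are stored.

## V. Proofs of main theorems

### A. Proof of Theorem III.2 and Lemma IV.1

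Let $\zeta$ be complex with $|\zeta-\epsilon|\le r_0\epsilon$, where $r_0$ is small. Write the fast state equation with parameter $\zeta$ as
$$\epsilon\dot z_2=(\epsilon/\zeta)\big(A_{21}(t,\zeta)z_1+A_{22}(t,\zeta)z_2+b_2(t,\zeta)v\big).$$
By (e) and Cauchy's estimate, $(\epsilon/\zeta)A_{22}(t,\zeta)-A_{22}(t,\epsilon)=O(r_0)$. By (c), there is therefore $\epsilon_0>0$ such that, for small $r_0$ and $\epsilon\le\epsilon_0$, the energy $E=|z_1|^2+\epsilon|z_2|^2$ satisfies
$$\dot E+c|z_2|^2\le C(E+|v|^2).$$
The same inequality holds for $\epsilon\ge\epsilon_0$, since then $|z_2|^2\le E/\epsilon_0$. Gronwall's inequality yields
$$\|z\|^2+E(1)\le C(|z_0|^2+\|v\|^2).\tag{9}$$

Eliminate the state and use the bilinear pairing $(v,v')=\int_0^1v^Tv'\,dt$. The cost becomes
$$J_{\mathbf P}=\tfrac12(H_\zeta v,v)+(g_\zeta,v)+\text{const}.$$
The operator $H_\zeta$ and the function $g_\zeta$ are holomorphic in $\zeta$. They are uniformly bounded on the disc, by (9) and the block form of $\Pi$. At its centre, $H_\epsilon\ge R\ge cI$. Cauchy's estimate gives $\|H_\zeta-H_\epsilon\|\le c/2$ on a disc $|\zeta-\epsilon|\le r_1\epsilon$, with $r_1$ independent of $\epsilon$. There $u_\zeta=-H_\zeta^{-1}g_\zeta$ is holomorphic and uniformly bounded. Estimate (7), applied to the terms of $u^N_\zeta$, completes the proof of Lemma IV.1.

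Now let the parameter be real. The equations in $\mathbf P$ and $\mathbf D$, with (1), give
$$\frac d{dt}(\gamma^TI^\epsilon z)=z^TQz+\gamma^Tbv.$$
Integrating and substituting for $\gamma(0)^TI^\epsilon z_0$ in $J_{\mathbf D}$, we obtain
$$\Delta(v,\epsilon)=\frac12\int_0^1(Rv-b^T\gamma)^TR^{-1}(Rv-b^T\gamma)\,dt.$$
The same integration, applied to a variation of the state, shows that $Rv-b^T\gamma$ is the gradient of $J_{\mathbf P}$ at $v$. It therefore equals $H_\epsilon(v-u_\epsilon)$. Theorem III.2 follows from $cI\le H_\epsilon\le CI$. $\blacksquare$

### B. Proof of Theorem III.3

*1) Proof of part (a).* We estimate $F-\tilde F$ on each range.

On an interval of the first range, apply Hermite's remainder formula on the circle of radius $r$ about its midpoint. Each node lies within $r/4$ of $s$ and at least $7r/8$ from the circle. By Lemma IV.1, the error is at most $C(2/7)^L\le Ce^{-L}$.

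On the second range, (6) gives $\|F-F_M\|\le Ce^{-L}$. We apply Lemma IV.2 to each term of $F_M$, noting that $h^{-1}\le CL$. For $e^{-ps}u_o^p$, take $a=p$ and $\vartheta=1/\eta$, so that $\pi\vartheta/h\ge L/2$. For a nonzero $B_p$, take $a=p+\frac12$ and $\vartheta=(1-\eta)\theta_p$. By (3) and (8),
$$as+\frac{\pi\vartheta}h\ge\frac{(1-\eta)L}2\big[(2p+1)x+\theta_p\beta_N(x)\big]\ge\frac{(1-\eta)L}2.$$

On the third range, (6) and (7) show that $F(s)$ and $F_M(L)$ are within $Ce^{-L/2}$ of the same function. That function is $u_o^0$ if $N=-1$, and zero otherwise.

Hence $\|F(s)-\tilde F(s)\|\le CLe^{-(1-\eta)L/2}$ for all $s\ge s_*$. By Theorem III.2, the span of the samples is $\delta$-admissible for $\delta=e^{-(1-2\eta)L}$ once $L$ is large.

The first range uses at most $C_0\eta L^2$ samples, with $C_0$ independent of $\eta$, and these have $\epsilon_j\ge e^{-\eta L}$. Each block of the second range uses at most $(\eta L+2\sqrt L)/h+1$ samples. Since $\beta_N$ is nonincreasing, these blocks together use at most
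$$\frac{L^2}{2\pi}\sum_x\eta\,(\beta_N(x)+\eta)+o(L^2)\le(\kappa_N+\eta+o(1))L^2.$$
The third range uses one sample. As $\eta$ can be arbitrarily small, part (a) follows. $\blacksquare$

*2) Proof of part (b).* We use the following lemma, which is proved in Section VI.

**Lemma V.1.** *Let $g_p$, $p\ge0$, be scalar exponential polynomials whose angles $\theta_p$ are bounded away from zero. Put*
$$\Phi_M(s)(t)=\sum_{p=0}^Me^{-ps}g_p(te^s),\qquad\kappa=\frac1{2\pi}\int_0^1\sup_{p\ge0}\frac{(1-(2p+1)x)_+}{\theta_p}\,dx.$$
*For every $\kappa'<\kappa$ there is $\eta>0$ such that the following holds for each fixed $M\ge1/\eta$ and all large $L$. If a subspace $Z\subset L^2(0,\infty;\mathbb C)$ satisfies*
$$\operatorname{dist}(\Phi_M(s),Z)\le L^2e^{-L/2}\quad\text{for all }s\ge\eta L,\tag{10}$$
*then $\dim Z\ge\kappa'L^2$.*

Choose $e_0,e_1\in\mathbb R^k$ so that, for every $p>N$, the function
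$$g_p=e_0^Tu_i^p+e_1^Tu_f^p$$
retains all the exponents of $u_i^p$ and $u_f^p$. This excludes only countably many proper subspaces of $\mathbb R^{2k}$. Put $g_p=0$ for $p\le N$. Then $\kappa=\kappa_N$ in the lemma. Given $\kappa'<\kappa_N$, take $\eta$ from the lemma and fix $M>\max(N,1/\eta)$.

Define a bounded map into $L^2(0,\infty)$ by
$$(\mathcal Tv)(t)=e_0^Tv(t)+e_1^Tv(1-t)\quad(0<t<\tfrac12),\qquad(\mathcal Tv)(t)=0\quad(t\ge\tfrac12).$$
The layers decay exponentially, so (6) gives
$$\mathcal TF(s)=\Phi_M(s)+\sum_{p=N+1}^Me^{-ps}\,\mathcal Tu_o^p+O(e^{-(M+1)s}).$$
Let $X$ be $\delta$-admissible and put $L=\log(1/\delta)$. Theorem III.2 gives $\operatorname{dist}(F(s),X)\le Ce^{-L/2}$. For large $L$, the complex span $Z$ of $\mathcal TX$ and the functions $\mathcal Tu_o^p$, $p\le M$, therefore satisfies (10). Thus $\dim X+M+1\ge\kappa'L^2$. Together with part (a), this proves (4). $\blacksquare$

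*3) Proof of part (c).* We have $\beta_N(x)\le(1-(2N+3)x)_+/\theta$, and integration gives the inequality. If $\theta_{N+1}=\theta$, the two functions coincide. Otherwise they differ on the interval $\frac1{2N+5}<x<\frac1{2N+3}$, where only $p=N+1$ can contribute to (3). $\blacksquare$

### C. Proof of Theorem III.4

For a continuous $f$ supported in $[\frac12,\frac34]$, consider
$$\dot z_1=0,\qquad\epsilon\dot z_2=f(t)z_1-z_2+v,\qquad z(0)=(1,0),$$
with $Q=I$, $R=1$, $\Pi=I^\epsilon$ and $\epsilon^*=1$. Assumptions (a)–(e) hold when $f$ is smooth. The optimality system reduces to
$$\epsilon^2\ddot u_\epsilon=2u_\epsilon+f,\qquad\epsilon\dot u_\epsilon(0)=u_\epsilon(0),\qquad\dot u_\epsilon(1)=0.$$
Thus $u_\epsilon$ is linear in $f$. Multiplication by $u_\epsilon$ and integration give $\|u_\epsilon\|\le\|f\|/2$. Since $f$ vanishes near both endpoints,
$$u_\epsilon(t)=-\frac1{2\sqrt2\,\epsilon}\int e^{-\sqrt2|t-\sigma|/\epsilon}f(\sigma)\,d\sigma+O(e^{-c/\epsilon}).\tag{11}$$
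For smooth $f$, the expansion is therefore $-\sum_j2^{-j-1}\epsilon^{2j}f^{(2j)}$. It has no layer terms, and every element of $Y$ vanishes on $(0,\frac12)$.

Let $d_\nu(f)$ be the infimum, over subspaces $Z\subset L^2(0,\frac12)$ of dimension at most $\nu$, of
$$\sup_{0<\epsilon\le1}\operatorname{dist}\big(u_\epsilon|_{(0,1/2)},Z\big).$$
It is Lipschitz in $f$ for the $L^2$ norm, and $d_{2\nu}(f-g)\le d_\nu(f)+d_\nu(g)$. We may take $W$ to be integer-valued. By Theorem III.2, it suffices to find a smooth $f$ with $d_{W(L)}(f)>Le^{-L/2}$ for infinitely many integers $L$.

Suppose there is none. The Fréchet space $\mathcal D$ of smooth functions supported in $[\frac12,\frac34]$ is then the union over $j$ of the closed sets
$$\{f:\ d_{W(L)}(f)\le Le^{-L/2}\text{ for all integers }L\ge j\}.$$
By Baire's theorem, one of these sets has an interior point. Taking differences, we find $j$ and $q$ such that
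$$d_{2W(L)}(f)\le2Le^{-L/2},\qquad L\ge j,\tag{12}$$
for every $f\in\mathcal D$ of sufficiently small $C^q$ norm.

Let $f_*$ be a small nonzero multiple of $(t-\frac12)_+^{q+1}$, cut off smoothly between $t=0.6$ and $t=0.7$. One-sided mollification shows that (12) also holds for $f_*$. For this function, (11) gives
$$u_\epsilon(\tfrac12-t)=c_*\epsilon^{q+1}e^{-\sqrt2t/\epsilon}+O(e^{-c/\epsilon}),\qquad0<t<\tfrac12,$$
with $c_*\ne0$. Apply Lemma V.1 with $g_{q+1}(\tau)=c_*e^{-\sqrt2\tau}$ and all other $g_p$ equal to zero. Here $\kappa>0$, so (12) implies $2W(L)\ge cL^2$ for large $L$. This contradicts $W(L)=o(L^2)$. $\blacksquare$

## VI. Construction of an orthonormal system

In this section, we prove Lemma V.1. We construct about $\kappa L^2$ orthonormal functions, each of which is close to $Z$. We may assume $0<\kappa'<\kappa$. All indices refer to nonzero $g_p$, and we write $a_p=p+\frac12$.

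### A. The Mellin transform

The map
$$\hat g(\xi)=\frac1{\sqrt{2\pi}}\,\frac{|\Gamma(\frac12+i\xi)|}{\Gamma(\frac12+i\xi)}\int_0^\infty g(t)\,t^{-1/2+i\xi}\,dt$$
is unitary from $L^2(0,\infty)$ to $L^2(\mathbb R)$. Let $\hat Z$ be the image of $Z$. A change of variable gives
$$\hat\Phi_M(s)(\xi)=\sum_{q\le M}e^{-a_qs}e^{-i\xi s}\hat g_q(\xi).\tag{13}$$
By Euler's integral and the identity $|\Gamma(\frac12+i\xi)|^2=\pi/\cosh\pi\xi$,
$$\hat g_p(\xi)=(2\cosh\pi\xi)^{-1/2}\sum_\lambda E_{p\lambda}(\xi)\,e^{\xi\arg\lambda}\,|\lambda|^{-i\xi}.\tag{14}$$
Here $E_{p\lambda}$ is a nonzero polynomial of the same degree as the coefficient of $e^{-\lambda\tau}$ in $g_p$.

Since $g_p$ is real, conjugate exponents occur together and with equal degrees. Let $D_p$ be the largest degree among the exponents with $|\arg\lambda|=\frac\pi2-\theta_p$. For integers $l\ne0$, define
$$\mu_p(l)=|l|^{D_p}e^{-\theta_p|l|},\qquad\varphi_{pl}(y)=\hat g_p(l+y)/\mu_p(l).$$
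From (14), $|\hat g_p(\xi)|\le C(1+|\xi|)^{D_p}e^{-\theta_p|\xi|}$. Since $\theta_p\le\pi/2<2$, it follows that
$$|\varphi_{pl}(y)|\le Ce^{2|y|},\qquad y\in\mathbb R.\tag{15}$$

**Lemma VI.1.** *Given $\eta>0$ and $M$, there is a finite set $\mathcal P$ of polynomials with the following property. For each $p\le M$ and all large $|l|$, some $P\in\mathcal P$ satisfies*
$$\big\|\varphi_{pl}(y)P(y)e^{-y^2}-\mathbf 1_{[0,1]}(y)\big\|\le\eta.$$

*Proof.* Enumerate the polynomials with coefficients in $\mathbb Q+i\mathbb Q$ as $P_1,P_2,\dots$. If the claim fails, there are an index $p$ and integers $l_j$ with $|l_j|\to\infty$ such that none of $P_1,\dots,P_j$ works for $l_j$.

Pass to a subsequence along which $l_j$ has constant sign and all the numbers $|\lambda|^{-il_j}$ converge. By (14), $\varphi_{pl_j}$ converges pointwise to a function
$$\varphi(y)=e^{\mp\theta_py}\sum_\lambda c_\lambda|\lambda|^{-iy}.$$
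The sum runs over the exponents of degree $D_p$ on one extreme ray. It is nonempty, the moduli $|\lambda|$ are distinct, and every $c_\lambda$ is nonzero. Hence $\varphi$ has only isolated zeros.

The functions $\varphi(y)P_j(y)e^{-y^2}$ are dense in $L^2(\mathbb R)$. Indeed, if $v$ is orthogonal to all of them, then $\bar v\varphi e^{-y^2}$ has an entire Fourier transform whose derivatives all vanish at zero. Thus $v=0$.

Some fixed $P_{j_0}$ therefore gives an error less than $\eta$ for $\varphi$. By (15) and dominated convergence, it also does so for $\varphi_{pl_j}$ when $j$ is large. This is a contradiction. $\blacksquare$

### B. Proof of Lemma V.1

Define
$$\ell_p(x,\omega)=(2p+1)x+2\theta_p|\omega|,\qquad\Omega=\{(x,\omega):x>0,\ \min_p\ell_p(x,\omega)<1\}.$$
The area of $\Omega$ is $2\pi\kappa$. Remove the line $\omega=0$ and the points where the minimum is attained by two indices. Only finitely many indices matter locally, so the remaining set is open and has the same area.

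Choose in this set a finite union $K$ of closed rectangles with area $|K|>2\pi\kappa'$. By compactness, there is $c_0>0$ such that, at each point of $K$, the minimising index $p$ satisfies
$$\ell_p\le1-c_0,\qquad\ell_q\ge\ell_p+c_0\quad(q\ne p).\tag{16}$$
Choose $\eta>0$ so that $x\ge2\eta$ on $K$ and $(1-4\eta^2)|K|>2\pi\kappa'$. Fix $M\ge1/\eta$. Every minimising index on $K$ is then at most $M$.

Consider integers $j,l$ with $(2\pi j/L,\,l/L)\in K$. There are $(1+o(1))|K|L^2/(2\pi)$ such pairs, and $cL\le|l|\le CL$ for all of them. The estimates below are uniform over these pairs.

Put $s_j=2\pi j$. Let $p$ be the minimising index at $(s_j/L,l/L)$, and take $P$ from Lemma VI.1. Define $\psi$ by
$$\int_{\mathbb R}\psi(\sigma)e^{-iy\sigma}\,d\sigma=\Psi(y):=P(y)e^{-y^2}.$$
Then $\psi$ is a polynomial times $e^{-\sigma^2/4}$, and the identity holds for complex $y$. Since $\mathcal P$ is finite, $|\psi(\sigma)|\le Ce^{-\sigma^2/5}$. Set
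$$\Theta_q=e^{-a_qs_j}\mu_q(l)=|l|^{D_q}\exp\Big(-\frac L2\,\ell_q(s_j/L,\,l/L)\Big).$$
By (16),
$$\Theta_p^{-1}\le e^{(1-c_0)L/2},\qquad\Theta_q/\Theta_p\to0\quad(q\ne p,\ q\le M).\tag{17}$$

Now define
$$w_{jl}=\Theta_p^{-1}\int_{-\eta L}^{\eta L}\psi(\sigma)\,e^{(a_p+il)\sigma}\,\hat\Phi_M(s_j+\sigma)\,d\sigma.$$
In this integral $s_j+\sigma\ge\eta L$. Hence (10) and (17) give
$$\operatorname{dist}(w_{jl},\hat Z)\le CL^2e^{-c_0L/2}\to0.\tag{18}$$

For all real $\sigma$, we have $\|\hat\Phi_M(s_j+\sigma)\|\le Ce^{(M+1)|\sigma|}$. Extending the integral to $\mathbb R$ therefore changes $w_{jl}$ by at most $Ce^{L/2-\eta^2L^2/6}$ in norm, which tends to zero. By (13), the extended integral, evaluated at $\xi=l+y$, equals
$$e^{-2\pi ij\xi}\sum_{q\le M}\frac{\Theta_q}{\Theta_p}\,\varphi_{ql}(y)\,\Psi\big(y+i(p-q)\big).$$
The terms with $q\ne p$ tend to zero in $L^2$, by (15) and (17). By Lemma VI.1, the term with $q=p$ is within $\eta$ of
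$$e_{jl}(\xi)=e^{-2\pi ij\xi}\,\mathbf 1_{[l,l+1]}(\xi).$$
Combining this with (18), we obtain $\operatorname{dist}(e_{jl},\hat Z)\le2\eta$ for large $L$.

The functions $e_{jl}$ are orthonormal. We may assume that $Z$ is finite-dimensional. If $\operatorname{Pr}$ is the orthogonal projection onto $\hat Z$, Bessel's inequality gives
$$\dim Z\ge\sum_{j,l}\|\operatorname{Pr}e_{jl}\|^2\ge(1-4\eta^2)(1+o(1))\frac{|K|}{2\pi}L^2.$$
This exceeds $\kappa'L^2$ for large $L$. $\blacksquare$

## VII. Examples

### A. Example 1

Consider the F-8 aircraft model of [3, Section VII], with $\epsilon$ allowed to range over $(0,\epsilon^*]$. Its constant matrix $A_{22}$ has eigenvalues approximately $-0.291\pm0.957i$. A constant change of the fast variables makes (c) hold and leaves the controls and bounds unchanged.

The eigenvalues of $\Lambda$ are real, approximately $3.5244$ and $0.6663$, so $\theta=\pi/2$. For the initial state $(-2,3,-4,1)$, the vector
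$$A_{21}z_1(0)+A_{22}z_2(0)\approx(2.01,\,8.17)$$
is not a multiple of $b_2\approx(-0.048,-3.811)$. The leading initial layer of $z_2$ is therefore nonzero. If $u_i^0$ vanished, this layer would solve $dz_2/d\tau=A_{22}z_2$, which is impossible because its exponents are real. Hence $\theta_0=\pi/2$ and
$$\nu_{-1}(\delta)\sim\frac{\log^2(1/\delta)}{2\pi^2}.$$
The best uniform gap from $\nu$ stored controls is $\exp(-(\pi+o(1))\sqrt{2\nu})$. The light damping of the uncontrolled fast mode does not enter the rate.

### B. Example 2

The leading layer alone does not determine the constant. Take a decoupled, uncontrolled slow state $z_1\equiv0$, and let
$$A_{22}=\begin{bmatrix}-1&0&0\\0&-1&\omega\\0&-\omega&-1\end{bmatrix},\qquad z_2(0)=(1,\,a\epsilon,\,0),\qquad\omega>0.$$
Let $b_2,Q,R$ be identity matrices, with $\Pi_{11}=1$, $\Pi_{12}=0$ and $\Pi_{22}=(\sqrt2-1)I$. The optimal feedback is $u=-(\sqrt2-1)z_2$, with exponents $\sqrt2$ and $\sqrt2\pm i\omega$.

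If $a=0$, then $\kappa_{-1}=1/(2\pi^2)$. If $a\ne0$, then $\theta_0=\pi/2$ and $\theta_1=\arctan(\sqrt2/\omega)$, and (3) gives
$$\kappa_{-1}=\frac{\theta_0+\theta_1}{4\pi\theta_1(3\theta_0-\theta_1)}.$$
This tends to infinity with $\omega$. An $O(\epsilon)$ change of the initial state can thus multiply the required number of controls by an arbitrarily large factor.

### C. Example 3

Suppose that $\theta$ is attained by a simple eigenvalue $\lambda$ of $\Lambda(0)$ that occurs in $u_i^0$. Let $-\lambda(t)$ be the corresponding eigenvalue of $G(t)$, and suppose that $\dot\lambda(0)\ne0$. Write the part of $Y_2^0$ with exponent $\lambda$ as $\mathbf v\,e^{-\lambda\tau}$.

Induction in (5) shows that the coefficients of $e^{-\lambda\tau}$ in $Y_1^p$ and $Y_2^p$ have degree at most $2p$, and that the latter is $c_p\tau^{2p}\mathbf v$ plus lower powers. Indeed, the only forcing term of degree $2p-1$ is $c_{p-1}\tau^{2p-1}\dot G(0)\mathbf v$, and only its component along $\mathbf v$ is resonant. Projection onto that eigenvector gives
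$$2p\,c_p=-\dot\lambda(0)\,c_{p-1},\qquad c_0=1.$$
The coefficient of $\tau^{2p}e^{-\lambda\tau}$ in $u_i^p$ is $c_p$ times that of $e^{-\lambda\tau}$ in $u_i^0$, and so is nonzero. Thus $\theta_p=\theta$ for all $p$, and
$$\nu_N(\delta)\sim\frac{\log^2(1/\delta)}{4\pi(2N+3)\theta}\qquad\text{for every }N\ge-1.$$

## VIII. Conclusion

Under assumptions (a)–(e), making the primal and dual bounds of order $N$ uniformly tight to within $\delta$ requires $(\kappa_N+o(1))\log^2(1/\delta)$ stored functions, and this many suffice. The constant depends only on the damping of the optimal fast modes at the two endpoints and on the orders at which they enter the control. Explicit sampling in $\log(1/\epsilon)$ attains it.

The result concerns one prescribed initial state $z_0(\epsilon)$ and corrections that are independent of $\epsilon$. By linearity, $O(\log^2(1/\delta))$ functions also suffice for all initial states in a bounded set. We have not determined the exact constant in that case.
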